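# Co-assignment Probabilities in the Bayesian Spanning Forest: Squared Green Function, Singular Vectors, and a Critical Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian spanning forest is linked to spectral clustering through its matrix of edge probabilities. Its cluster estimates and uncertainty summaries, however, are computed from the matrix of co-assignment probabilities. We ask which spectral method this second matrix encodes. For every similarity graph, we show that applying the grounded Laplacian on both sides turns it into another grounded Laplacian. Consequently, it is bounded in the positive semidefinite order by $9/8$ times a squared Green function, and the two matrices are spectrally close whenever their diagonals are close. With a fixed bandwidth and prior on bounded data, its leading eigenvectors converge at rate $n^{-1/2}$ to singular vectors of the random-walk Laplacian, which in general differ from the eigenvectors used in spectral clustering. For overlapping clusters and bandwidth $h$, we find a sharp transition: the co-assignment probabilities become constant for every value of the prior parameter if and only if $nh^4\to\infty$. In dimension four and above, this covers all bandwidths above the connectivity scale.

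## 1 Introduction

A posterior distribution over partitions is commonly summarized by the co-assignment matrix $C$, with $C_{ij}=\Pr(c_i=c_j\mid y)$ and $c_i$ the cluster label of $y_i$. Its entries describe the uncertainty, and many point estimates are functions of it (Wade and Ghahramani, 2018).

Duan and Roy (2024) proposed the Bayesian spanning forest as a generative counterpart of normalized spectral clustering (von Luxburg, 2007). Their spectral comparison concerns the matrix $M$ of posterior edge probabilities, whereas their point estimate is a low-rank factorization of $C$. Zheng, Duan and Roy (2024) proved that the posterior recovers the true partition under asymptotic separation. Without separation, a natural question remains: *what are the eigenvalues and eigenvectors of $C$?* The matrix-tree theorem gives $M$ in closed form, but $C_{ij}$ involves all paths between $i$ and $j$.

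In probability theory, $C$ is the two-point function of a random rooted forest. Avena et al. (2022) computed it on the complete graph and on a two-community graph. On $\mathbb Z^d$ with $d\ge5$, Sun and Wu (2013) showed that its infinite-volume analogue is asymptotic to a multiple of the squared Green function, refining Pemantle (1991). On general graphs, Moumeni (2026) gave an entrywise upper bound by the squared Green function, and Cai (2026) gave entrywise bounds in terms of loop-erased walks. An entrywise upper bound controls the largest eigenvalue, but does not compare the later eigenvalues and eigenvectors that matter for clustering. An exact formula is known when the co-assignment indicator is divided by the cluster size (Pilavcı et al., 2021), but that gives a different matrix.

In this article, we answer the question through an exact identity that holds on every weighted graph. It yields two-sided bounds in the positive semidefinite order, which to our knowledge are the first of their kind for this matrix. It also identifies the limit of the leading eigenvectors. Lastly, we determine the bandwidths at which the co-assignment probabilities can distinguish overlapping clusters. Proofs are in the Supplementary Materials.

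## 2 Method

### 2.1 Background on the Bayesian Spanning Forest

Let $A_{ij}=f(y_i\mid y_j)\ge0$ be a symmetric leaf density, with $A_{ii}=0$. Let $q_i=\lambda r(y_i)>0$, where $r$ is the root density and the prior weight of a forest with $K$ trees is $\lambda^K$. We condition on the scale parameters throughout. The posterior is a random spanning tree $\mathcal T$ on $\{0\}\cup[n]$, with probability proportional to the product of its edge weights. The edge $(i,j)$ has weight $A_{ij}$ and the edge $(0,i)$ has weight $q_i$. Removing node $0$ leaves the clusters.

Let $\gamma_i$ be the path in $\mathcal T$ from $i$ to $0$, with $0$ omitted, and let $\gamma_0=\varnothing$. Write $i\sim j$ if $\gamma_i\cap\gamma_j\neq\varnothing$. Thus $C_{ij}=\Pr(i\sim j)$, and $0\not\sim j$ for every $j$, including $j=0$.

Put $d_i=\sum_jA_{ij}$ and $w_i=d_i+q_i$, and let $D,Q,W$ be the diagonal matrices of $d,q,w$. Define
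$$
L=D-A,\quad N=D^{-1/2}LD^{-1/2},\quad L_{\rm rw}=D^{-1}L,\quad \Delta=L+Q .
$$
Note that $\Delta\mathbf 1=q$. The *walk* moves from $i$ to $j$ with probability $P_{ij}=A_{ij}/w_i$, and is absorbed at $0$ with probability $P_{i0}=q_i/w_i$. With $P=W^{-1}A$, its Green function and squared Green function are
$$
G=(I-P)^{-1}=\Delta^{-1}W,\qquad \Gamma=GG^\top .
$$
We write $X\preceq Y$ if $Y-X$ is positive semidefinite, and $\|\cdot\|$ for the Euclidean or operator norm. The eigenvalues of $C$ are $\xi_1\ge\xi_2\ge\cdots$, with orthonormal eigenvectors $\Psi_1,\Psi_2,\dots$. Its average entry is $\bar C$.

### 2.2 Factorization of the Co-assignment Matrix

Fix $x\in[n]$. Draw two nodes $a,b$ from $(P_{x0},\dots,P_{xn})$, independently of each other and of $\mathcal T$. Let $m$ be the first node of $\gamma_x\cup\gamma_a\cup\{0\}$ on the path from $b$ to $0$. For $z\in[n]$, set
$$
u_x=\Pr(a\not\sim x),\qquad B_{xz}=\Pr(a\not\sim x,\ m=z),\qquad \kappa_x=\Pr(a\not\sim x,\ m=0).
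$$
Then $\kappa_x=u_x-\sum_zB_{xz}$ is the probability that no two of $x,a,b$ are co-assigned.

**Theorem 1.** *For every $A$ and $q$,*
$$
\Delta C\Delta=W^2\{\operatorname{diag}(u)-B\}.
$$
*In particular, $\Delta C\Delta-\operatorname{diag}(w_x^2\kappa_x)$ is the Laplacian of a graph with nonnegative weights.*

**Remark 1.** Give each cluster an independent random sign, and let $\varepsilon_i$ be the sign at node $i$. Then $C$ is the covariance of $\varepsilon$. Theorem 1 shows that the residuals $\varepsilon_i-\sum_{j\in[n]}P_{ij}\varepsilon_j$ are pairwise nonpositively correlated. The quantity $\kappa_x$ is a finite-graph analogue of the three-walk non-intersection constant of Sun and Wu (2013).

## 3 Theoretical Properties

### 3.1 Spectral Bounds on Arbitrary Graphs

Let $s_1\le s_2\le\cdots$ be the singular values of $I-P$, with right singular vectors $\Phi_1,\Phi_2,\dots$. These are the eigenvectors of $\Gamma$, with eigenvalues $s_k^{-2}$. Let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of $N$. Since $C_{xx}=1$, the diagonals of $C$ and $\Gamma$ differ by at most
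$$
\beta=\max_x\Gamma_{xx}-1 .
$$

**Theorem 2.** *For every $A$ and $q$, the following hold.*

*(a) $G\operatorname{diag}(\kappa)G^\top\preceq C\preceq\frac98\Gamma$.*

*(b) $(1-3\beta)\Gamma\preceq C\preceq(1+\beta)\Gamma$.*

*(c) If $\rho=s_K/s_{K+1}$ satisfies $\rho^2+3\beta<1$, there is an orthogonal matrix $R$ with*
$$
\|\Psi_{1:K}-\Phi_{1:K}R\|_F\le\frac{3\sqrt{2K}\,\beta\rho}{1-\rho^2-3\beta}.
$$

*(d) If all $d_i>0$, then $\xi_k\le\frac98\,(w_{\max}/w_{\min})\max(1,\nu_k^{-2})$ for every $k$.*

**Remark 2.** Part (d) is a resolution limit. Suppose there are $K$ disjoint groups of $\ell$ points each, with co-assignment probabilities at least $1-\epsilon$ within groups and at most $\epsilon$ between groups. Then $\xi_K\ge(1-K\epsilon)\ell$. If $K\epsilon\le1/2$ and the $w_i$ are comparable, this forces $\nu_K=O(\ell^{-1/2})$, whatever the value of $\lambda$. The two-community example of Avena et al. (2022) shows that the exponent $1/2$ is optimal.

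### 3.2 Convergence of Eigenvectors

Duan and Roy (2024) keep $\lambda$ fixed. With a fixed bandwidth and data in a bounded set, all weights are then bounded above and below. In this regime $\beta$ is of order $n$, so Theorem 2(c) does not apply, but Theorem 1 still determines the eigenvectors.

Let $0=\tilde s_1\le\tilde s_2\le\cdots$ be the singular values of $L_{\rm rw}$, with right singular vectors $\tilde\Phi_1,\tilde\Phi_2,\dots$. Let $H=I-\mathbf 1\mathbf 1^\top/n$, and let $X^+$ denote the Moore–Penrose inverse.

**Theorem 3.** *Suppose that all $q_i$ and all $A_{ij}$, $i\ne j$, lie in $[1/c_0,c_0]$. Let $\delta=1-\bar C$. There are constants $c,n_0$, depending only on $c_0$, such that for $n\ge n_0$ we have $c^{-1}\le\delta\sqrt n\le c$ and*
$$
\big\|\delta^{-1}HCH-(L_{\rm rw}^\top L_{\rm rw})^+\big\|\le c\,n^{-1/2}.
$$
*If $K\ge2$ and $\tilde s_K<\tilde s_{K+1}$, there is an orthogonal matrix $R$ with*
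$$
\|\Psi_{1:K}-\tilde\Phi_{1:K}R\|_F\le\frac{c\sqrt{K/n}}{\tilde s_K^{-2}-\tilde s_{K+1}^{-2}} .
$$

Therefore, the embedding given by $C$ asymptotically minimizes $\|L_{\rm rw}v\|^2/\|v\|^2$. Normalized spectral clustering minimizes $v^\top Lv/v^\top Dv$. The two embeddings agree when the degrees are constant.

**Remark 3.** In general they differ. Place fractions $1/4,1/4,1/2$ of the data at three equally spaced points on a line, and use a Gaussian leaf density. Let $n\to\infty$, and then let the bandwidth tend to zero. On a vector with successive group differences $(s,t)$, the rescaled $L_{\rm rw}$ takes the values $(-s,\,s-2t,\,t/2)$. Its second eigenvector has $t/s=(\sqrt{33}-1)/8\approx0.593$. Its second singular vector minimizes $(2s^2-4st+\frac92t^2)/(3s^2+4st+4t^2)$, which gives $t/s=(\sqrt{2841}-11)/68\approx0.622$.

**Remark 4.** Under Theorem 3, one cluster contains a fraction $1-\epsilon$ of the data with posterior probability at least $1-\delta/\epsilon$. The spectral embedding is thus visible in the exact matrix $C$ even though a typical posterior draw is nearly trivial.

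### 3.3 Uncertainty Quantification for Overlapping Clusters

We next ask when the entries of $C$ remain informative. We make the following assumptions.

- (A1, overlap) The $y_i\in\mathbb R^p$ are i.i.d. from a fixed density $g_0$. It is bounded, continuous and positive on a connected open set $\Omega$, and zero elsewhere.
- (A2, connectivity) The leaf density is $\mathrm N(y_j,h^2I_p)$, with $h=h_n\le1$ and $nh^p/\log n\to\infty$.
- (A3, root density) The root density $r$ is a fixed multivariate Cauchy density.

Assumption (A1) covers every finite mixture of Gaussian or $t$ distributions, however far apart the components are. We measure the contrast in $C$ by
$$
V(\lambda)=n^{-2}\sum_{i,j}(C_{ij}-\bar C)^2 .
$$

**Theorem 4.** *Assume (A1)–(A3).*

*(a) If $nh^4\to\infty$, then $\sup_{\lambda>0}V(\lambda)\to0$ in probability.*

*(b) If $nh^4$ is bounded, there are constants $\tau,c>0$ such that $V(\tau nh^2)\ge c$ with probability tending to one.*

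**Remark 5.** By convexity, (a) also holds under any hyper-prior on $\lambda$. In case (a), pairs from the same mixture component and pairs from different components have asymptotically the same co-assignment probability. This case includes the usual density estimation bandwidth $n^{-1/(p+4)}$, and for $p\ge4$ it includes every bandwidth allowed by (A2). The consistency theory of spectral clustering has no comparable restriction (von Luxburg et al., 2008; García Trillos and Slepčev, 2018).

The same threshold governs the approximation of $C$ by $\Gamma$, in the opposite direction.

**Theorem 5.** *Assume (A1)–(A3), with $\Omega$ a cube and $g_0$ bounded away from zero on it. Let $\lambda=\tau nh^2$ with $\tau>0$ fixed. There is a constant $c$ such that, with probability tending to one,*
$$
\beta\le c\left(\frac{\log n}{nh^p}+\frac1{nh^4}\right)\qquad\text{and}\qquad \frac{q^\top Cq}{q^\top\Gamma q}\le c\,nh^4 .
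$$

In this setting, when $nh^4\to\infty$, Theorem 2 gives every eigenvalue of $C$ with vanishing relative error, together with the eigenvectors across any fixed relative gap. When $nh^4\to0$, the approximation fails.

## 4 Discussion

In this article, we have shown that the co-assignment matrix of the forest model behaves as a squared Green function, so that its eigenvectors can carry the geometry of the data even when its entries are nearly constant. Several questions remain. First, our results condition on the scale parameters, and Theorems 4 and 5 use a common bandwidth. We have not analyzed the posterior of the local scales under the hierarchical prior of Duan and Roy (2024). Second, the best constant in Theorem 2(a) lies in $[1,9/8]$, since $C=\Gamma$ when $A=0$, and we do not know its value. Third, it would be interesting to identify the limit of $C$ when $nh^4$ tends to a positive constant.

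---

# Supplementary Materials

## S1 Proof of Theorems

We use Wilson's (1996) theorem in the following form. Given paths $\gamma_{i_1},\dots,\gamma_{i_k}$ with union $S$, where $k\ge0$, the tree path from $j$ to $S\cup\{0\}$ is distributed as the loop-erasure of the walk from $j$ stopped on $S\cup\{0\}$.

Let $\eta_S(j,z)$ be the probability that this walk stops at $z$. It is zero for $z\notin S\cup\{0\}$. When a matrix is applied to $\eta_S(\cdot,z)$, the first argument ranges over $[n]$.

### S1.1 Proof of Theorem 1

**1. Compute the Laplacian of a hitting probability.** For $x\in S\subseteq[n]$ and $z\in[n]$,
$$
\{\Delta\eta_S(\cdot,x)\}_z=w_x\Big\{1(z=x)-\sum_{b=0}^nP_{xb}\,\eta_S(b,z)\Big\}. \tag{1}
$$
Both sides vanish for $z\notin S$. Hence, for $z\in S$, the left side equals $\eta_S(\cdot,z)^\top\Delta\eta_S(\cdot,x)$. This is symmetric in $x$ and $z$, so it equals $\{\Delta\eta_S(\cdot,z)\}_x$, which is the right side.

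**2. Apply $\Delta$ on the left.** We have $C_{ij}=\mathbb E\{1-\eta_{\gamma_j}(i,0)\}$. The vector $\Delta\{\mathbf 1-\eta_{\gamma_j}(\cdot,0)\}$ vanishes off $\gamma_j$, and at $x\in\gamma_j$ it equals $w_x\sum_{a=0}^nP_{xa}\eta_{\gamma_j}(a,0)$. Taking expectations,
$$
(\Delta C)_{xj}=w_x\sum_{a=0}^nP_{xa}\Pr(x\in\gamma_j,\ a\not\sim x)\ \ge0. \tag{2}
$$

**3. Change the order of sampling.** Now reveal $\gamma_x$ and $\gamma_a$ first. On $\{a\not\sim x\}$, we have $x\in\gamma_j$ exactly when the path from $j$ first meets $\gamma_x\cup\gamma_a$ at $x$. Therefore
$$
(\Delta C)_{xj}=w_x\sum_{a=0}^nP_{xa}\,\mathbb E\{1(a\not\sim x)\,\eta_{\gamma_x\cup\gamma_a}(j,x)\}.
$$
Applying $\Delta$ in the index $j$ and using (1) gives $(\Delta C\Delta)_{xz}=w_x^2\{u_x1(z=x)-B_{xz}\}$. This matrix is symmetric, has nonpositive off-diagonal entries, and has row sums $w_x^2\kappa_x$. $\square$

Since $\Delta\mathbf 1=q$, we also obtain
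$$
(\Delta Cq)_x=w_x^2\kappa_x,\qquad q^\top Cq=\sum_xw_x^2\kappa_x. \tag{3}
$$

### S1.2 Proof of Theorem 2

**1. Use diagonal dominance.** Let $\kappa'_x=\sum_{z\ne x}B_{xz}$. A graph Laplacian lies between zero and twice its diagonal in the order $\preceq$. Theorem 1 therefore gives
$$
G\operatorname{diag}(\kappa)G^\top\preceq C\preceq G\operatorname{diag}(\kappa+2\kappa')G^\top. \tag{4}
$$

**2. Resample one edge.** Orient $\mathcal T$ toward $0$, and condition on the parents of all nodes other than $x$. This determines $S_x=\{j:x\in\gamma_j\}$ and the relation $\sim$ outside $S_x$. Let $\alpha=\sum_{j\notin S_x}P_{xj}$, with $j=0$ included. The parent $a'$ of $x$ has law $P_{x\cdot}$ conditioned to lie outside $S_x$.

The events defining $\kappa_x$ and $\kappa'_x$ both require $a,b\notin S_x$, which has conditional probability $\alpha^2$. Given this, $a,b,a'$ are i.i.d. Let $\omega_k$ be the probability that $a'$ lies in the $k$th class of $\sim$ in $[n]\setminus S_x$, and put $\mu_l=\sum_k\omega_k^l$.

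The event defining $\kappa_x$ says that no two of $a,b,a'$ are co-assigned, and has probability $1-3\mu_2+2\mu_3$. The event defining $\kappa'_x$ says that $a\not\sim a'$ and $b$ is co-assigned with one of them, and has probability $2(\mu_2-\mu_3)$. Hence
$$
\kappa_x+2\kappa'_x=\mathbb E\{\alpha^2(1+\mu_2-2\mu_3)\}. \tag{5}
$$
As $\omega(1-2\omega)\le1/8$ and $\sum_k\omega_k\le1$, this is at most $9/8$. This proves (a).

**3. Compare with the diagonal of $\Gamma$.** Wilson's theorem and a union bound give the known entrywise estimate $C_{ij}\le\sum_zG_{iz}G_{jz}=\Gamma_{ij}$. Put $E=PG=G-I$, so that
$$
\Gamma_{xx}-1=2E_{xx}+(EE^\top)_{xx}. \tag{6}
$$
Then $\Pr(a\sim b)\le(EE^\top)_{xx}$ and $\Pr(a\sim x)\le E_{xx}+(EE^\top)_{xx}$. It follows that
$$
1-\kappa_x\le2\Pr(a\sim x)+\Pr(a\sim b)\le3\beta .
$$
Also, (5) is at most $1+\mathbb E(\alpha^2\mu_2)\le1+\Pr(a\sim b)\le1+\beta$. With (4), this proves (b).

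**4. Bound the eigenvectors.** By (b), the matrix $X=C^{-1/2}(C-\Gamma)\Gamma^{-1/2}$ has norm at most $3\beta/\sqrt{1-3\beta}$. For $i\le K<j$,
$$
\Psi_i^\top X\Phi_j=(t^{1/2}-t^{-1/2})\Psi_i^\top\Phi_j,\qquad t=\xi_is_j^2\ge(1-3\beta)/\rho^2>1 .
$$
The squares of the left side sum to at most $K\|X\|^2$. Thus
$$
\sum_{i\le K<j}(\Psi_i^\top\Phi_j)^2\le K\Big(\frac{3\beta\rho}{1-\rho^2-3\beta}\Big)^2 .
$$
This sum is the sum of the squared sines of the principal angles, and $\min_R\|\Psi_{1:K}-\Phi_{1:K}R\|_F^2$ is at most twice it. This proves (c).

**5. Bound the eigenvalues.** We have $v^\top\Delta v/v^\top Wv\ge\min(1,v^\top Lv/v^\top Dv)$. So the $k$th smallest eigenvalue of $N'=W^{-1/2}\Delta W^{-1/2}$ is at least $\min(1,\nu_k)$. Since $I-P=W^{-1/2}N'W^{1/2}$, we get $s_k\ge(w_{\min}/w_{\max})^{1/2}\min(1,\nu_k)$. Part (a) gives $\xi_k\le\frac98s_k^{-2}$, which proves (d). $\square$

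### S1.3 Proof of Theorem 3

Implied constants depend only on $c_0$, and $n$ is large. We have $d_i,w_i\asymp n$, and $P_{ij}\asymp1/n$ for all $j\ne i$, including $j=0$. Let $J_1,J_2,J_3$ be independent uniform nodes of $[n]$, so that $\delta=\Pr(J_1\not\sim J_2)$.

**1. Estimate separation probabilities.** Let $S\subseteq[n]$ be nonempty. From any node of $[n]\setminus S$, the probabilities of stepping to $0$ and of stepping into $S$ have ratio $\asymp1/|S|$. Hence
$$
\eta_S(j,0)\asymp\frac1{|S|}\quad(j\in[n]\setminus S),\qquad \frac1{|S|}\lesssim\frac1n\sum_{j=1}^n\eta_S(j,0)+\frac1n. \tag{7}
$$
Let $t$ be the probability that no two of $J_1,J_2,J_3$ are co-assigned. By (3), $t\lesssim n^{-1}\sum_x\kappa_x\lesssim n^{-3}q^\top Cq\lesssim1/n$. Put $S_{12}=\gamma_{J_1}\cup\gamma_{J_2}$. Apply the first part of (7) to each of the two paths, and the second part to $S_{12}$. This gives
$$
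\mathbb E\{1(J_1\not\sim J_2)|S_{12}|\}\lesssim1,\qquad \mathbb E\{1(J_1\not\sim J_2)/|S_{12}|\}\lesssim t+1/n\lesssim1/n. \tag{8}
$$
For each $x\in[n]$, we now have
$$
\kappa_x\lesssim\frac1n,\qquad \Pr(x\in\gamma_{J_1},\,J_1\not\sim J_2)\lesssim\frac1n,\qquad \mathbb E\,\frac{1(x\in\gamma_{J_1})}{|\gamma_{J_1}|}\lesssim\frac1n. \tag{9}
$$
The first bound follows from $\kappa_x\lesssim1/n+\mathbb E\{1(J_1\not\sim J_2)\eta_{S_{12}}(x,0)\}$, with (7) and (8). For the second, (2) and (3) bound the probability by a multiple of $n^{-2}(\Delta Cq)_x\asymp\kappa_x$. The third follows from the second and (7).

The Cauchy–Schwarz inequality and (8) give $\delta\lesssim n^{-1/2}$. For the lower bound, sum (1) over $z$ with $S=\gamma_x$ and take expectations, to get $\sum_jq_j\Pr(x\in\gamma_j)=w_xu_x$. Thus $\mathbb E|\gamma_{J_1}|\asymp\sum_xu_x\lesssim n\delta+1$. Jensen's inequality and (7) now give $(n\delta+1)^{-1}\lesssim\delta+1/n$, so $\delta\gtrsim n^{-1/2}$.

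**2. Show that hitting probabilities vary little.** Write $\operatorname{osc}(v)=\max_iv_i-\min_iv_i$. Any two rows of $D^{-1}A$ overlap in mass at least some $c_1=c_1(c_0)>0$. This matrix therefore contracts oscillations by the factor $1-c_1$. It follows that $\nu_2\ge c_1$ and $\operatorname{osc}(v)\lesssim\|L_{\rm rw}v\|_\infty$.

Let $v$ be a linear combination of the functions $\eta_S(\cdot,z)$, and set $\hat v_i=\sum_{l=0}^nP_{il}v_l$ for $i\in[n]$. Then $\hat v=v$ on $[n]\setminus S$, and
$$
(L\hat v)_i=\sum_{l\in S}A_{il}(v_l-\hat v_l)+q_i(v_0-\hat v_i).
$$
If $|v|\le1$, this is $O(|S|)$. If $v=\eta_S(\cdot,0)$, then $v=0$ on $S$ and $\hat v\lesssim1/|S|$, so it is $O(1)$. For $x,x'\in[n]$, write $\chi=1(x\in S)+1(x'\in S)$. We conclude that
$$
|v_x-v_{x'}|\lesssim\frac{|S|}n+\chi\quad\text{if }|v|\le1,\qquad |\eta_S(x,0)-\eta_S(x',0)|\lesssim\frac1n+\frac{\chi}{|S|}. \tag{10}
$$

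**3. Show that the rows of $B$ nearly coincide.** Fix $\varphi:[n]\to[-1,1]$. For $j\sim k$, let $j\wedge k$ be the first common node of $\gamma_j$ and $\gamma_k$. Define
$$
F(i;j,k)=\mathbb E\{\varphi(j\wedge k)\,1(j\sim k,\ i\not\sim j)\},
$$
which is symmetric in $j,k$. Let $\bar F$ be its average over $[n]^3$. Splitting according to whether $m\in\gamma_x$ or $m\in\gamma_a$,
$$
(B\varphi)_x=\sum_{a,b\in[n]}P_{xa}P_{xb}\{F(a;x,b)+F(x;a,b)\}+O(1/n). \tag{11}
$$
Wilson's theorem gives two expressions for $F$:
$$
F(i;j,k)=\mathbb E\{\varphi(j\wedge k)1(j\sim k)\,\eta_{\gamma_j\cup\gamma_k}(i,0)\}
=\mathbb E\Big\{1(i\not\sim k)\sum_{z\in\gamma_k}\varphi(z)\,\eta_{\gamma_i\cup\gamma_k}(j,z)\Big\}.
$$
Apply the second bound in (10) to the first expression, and the first bound to the second expression. Using (8) and (9), we get, for all $x,x'$,
$$
\mathbb E|F(x;J_1,J_2)-F(x';J_1,J_2)|+\mathbb E|F(J_1;x,J_2)-F(J_1;x',J_2)|\lesssim1/n .
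$$
Thus, when two arguments of $F$ are independent and uniform, changing the third costs $O(1/n)$ in mean absolute value. Replace $x$ by a fresh uniform node, and then replace the other two arguments one at a time. This shows that $F(x;J_1,J_2)$ and $F(J_1;x,J_2)$ are both within $O(1/n)$ of $\bar F$ in mean absolute value. Since $P_{xa}P_{xb}\lesssim n^{-2}$, (11) gives
$$
(B\varphi)_x=2\bar F+O(1/n), \tag{12}
$$
uniformly in $x$ and $\varphi$. For $\varphi=\mathbf 1$ we have $2\bar F=\delta-t$, so $u_x-\kappa_x=\delta+O(1/n)$.

**4. Obtain the operator bound.** Let $T=\operatorname{diag}(u-\kappa)-B$. By Theorem 1, $WTW^{-1}$ is symmetric and annihilates $w$. Let $W\varphi$ be an eigenvector orthogonal to $w$, with eigenvalue $\mu$ and $\|\varphi\|_\infty=1$. Then $\varphi$ takes both signs, so $\operatorname{osc}(\varphi)\ge1$. By Step 3, the vector
$$
(\mu-\delta)\varphi=\{\operatorname{diag}(u-\kappa)-\delta I\}\varphi-B\varphi
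$$
has oscillation $O(1/n)$. Hence $|\mu-\delta|\lesssim1/n$. With (9), this gives
$$
\big\|W^{-1}\Delta C\Delta W^{-1}-\delta(I-ww^\top/\|w\|^2)\big\|\lesssim1/n .
$$
The matrix $\Delta C$ is nonnegative by (2). Its row sums are $O(n)$ by (3) and (9), and its column sums are $(q^\top C)_j=O(n)$. So $\|\Delta C\|\lesssim n$. Since $L=\Delta-Q$ and $\|C\|\le n$, we get $\|LC\|\lesssim n$ and $\|LCL-\Delta C\Delta\|\lesssim n$. As $w_i/d_i=1+O(1/n)$,
$$
\big\|L_{\rm rw}CL_{\rm rw}^\top-\delta(I-dd^\top/\|d\|^2)\big\|\lesssim1/n .
$$
The range of $L_{\rm rw}$ is $d^\perp$, and $L_{\rm rw}^+L_{\rm rw}=H$. Moreover, $\|L_{\rm rw}^+\|\le(d_{\max}/d_{\min})^{1/2}/\nu_2\lesssim1$. Multiplying by $L_{\rm rw}^+$ on the left and by its transpose on the right gives
$$
\|HCH-\delta(L_{\rm rw}^\top L_{\rm rw})^+\|\lesssim1/n .
$$
Dividing by $\delta$ proves the first bound.

**5. Remove the centering.** Let $e=\mathbf 1/\sqrt n$, $\alpha=e^\top Ce=n(1-\delta)$ and $v=HCe$. Since $HC=L_{\rm rw}^+D^{-1}LC$, we have $\|v\|\le\|HC\|\lesssim1$. Write
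$$
C=\alpha(e+v/\alpha)(e+v/\alpha)^\top+HCH-vv^\top/\alpha .
$$
Take a rotation $R_0$, with $\|R_0-I\|\lesssim1/n$, that sends $e$ to the direction of $e+v/\alpha$. Then $R_0^\top CR_0$ is within $O(1/n)$ in operator norm of
$$
X=\alpha'ee^\top+\delta(L_{\rm rw}^\top L_{\rm rw})^+
$$
for some $\alpha'\ge\alpha$. The top $K$ eigenvectors of $X$ are $\tilde\Phi_{1:K}$, and the gap below them is $\delta(\tilde s_K^{-2}-\tilde s_{K+1}^{-2})$.

By Theorem 2 of Yu et al. (2015), the top $K$ eigenvectors of any symmetric $\hat X$ agree with those of $X$, up to an orthogonal factor, within Frobenius distance $2^{3/2}\sqrt K\|\hat X-X\|$ divided by that gap. Apply this with $\hat X=R_0^\top CR_0$. Undoing the rotation adds $O(\sqrt K/n)$, which is absorbed because $\tilde s_K^{-2}\lesssim1$. $\square$

### S1.4 Proof of Theorems 4 and 5

All estimates hold on events of probability tending to one that do not depend on $\lambda$. We identify a region $U$ with the set of indices of the data in it, and write $L_U$ for the Laplacian of the induced graph. Let $q_+=\sum_iq_i$ and $\pi=q/q_+$. Then $q_+\asymp\lambda n$ and $\pi_i\lesssim1/n$, and $\pi_i\gtrsim1/n$ on any fixed bounded region.

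**1. Estimate the similarity graph.** Let $f_h$ be the $\mathrm N(0,h^2I_p)$ density. Bernstein's inequality, (A2) and a union bound give
$$
\max_i\sum_{j\ne i}f_{2h}(y_i-y_j)\lesssim n,\qquad\text{and hence}\qquad\max_id_i\lesssim n. \tag{13}
$$
Fix a cube $U$ on which $g_0$ is bounded below. Let $\ell_*$ be the power of two in $[1/h,2/h)$. For a power of two $\ell$ with $1\le\ell\le\ell_*$, split $U$ into $\ell^p$ equal cells, and let $\mathcal A_\ell$ replace a vector by its cell averages.

By Chernoff's inequality, each cell at level $\ell_*$ contains $\asymp nh^p$ points. Points in the same or adjacent cells have $A_{ij}\gtrsim h^{-p}$. With $\bar v_k$ the averages over these cells,
$$
v^\top L_Uv\gtrsim n\|v-\mathcal A_{\ell_*}v\|^2+n^2h^p\sum_{k,k'\text{ adjacent}}(\bar v_k-\bar v_{k'})^2 .
$$
A grid of side $\ell_*/\ell$ has Poincaré constant $O\{(\ell_*/\ell)^2\}$. Applying this inside each cell at level $\ell$ gives
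$$
\|v-\mathcal A_\ell v\|^2\lesssim\frac{v^\top L_Uv}{nh^2\ell^2}. \tag{14}
$$
Since $\mathcal A_\ell$ has rank $\ell^p$, the increasingly ordered eigenvalues of $L_U$ satisfy
$$
\lambda_{(k)}(L_U)\gtrsim n\min\{1,h^2(k-1)^{2/p}\}. \tag{15}
$$

**2. Prove Theorem 4(a).** Fix $\epsilon>0$. Choose finitely many closed cubes in $\Omega$ whose interiors have a connected union $U$ of probability greater than $1-\epsilon$. Apply (14) with $\ell=1$ in each cube. Cubes with overlapping interiors share $\asymp n$ points, so their means can be compared along a chain. This gives
$$
\sum_{i\in U}(v_i-\bar v_U)^2\lesssim\frac{v^\top Lv}{nh^2}. \tag{16}
$$

If $\lambda\ge n^{3/4}h$, then (3) and (13) give
$$
\pi^\top C\pi\le\|w\|^2/q_+^2\lesssim n/\lambda^2+1/n\le(nh^4)^{-1/2}+1/n .
$$
So the submatrix $C_{UU}$ has squared Frobenius norm $o(n^2)$.

If $\lambda<n^{3/4}h$, let $v$ be a column of $C$. Then $0\le v\le1$, and $\Delta v\ge0$ by (2). Hence $v^\top Lv\le v^\top\Delta v\le\mathbf 1^\top\Delta v\le q_+$. The right side of (16) is then $O\{n(nh^4)^{-1/4}\}=o(n)$. For a symmetric matrix, the sum of squares about the overall mean is at most twice the sum of squares about the column means.

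In both cases, $C_{UU}$ is within squared Frobenius distance $o(n^2)$ of a constant matrix with entries in $[0,1]$, uniformly in $\lambda$. Thus $\sup_\lambda V(\lambda)\le2\epsilon+o(1)$, and $\epsilon$ is arbitrary.

**3. For Theorem 4(b), bound the average from below.** Here $h\to0$, and (A2) forces $p\le3$. Let $\lambda=\tau nh^2$ with $\tau\ge1$. Implied constants in this step and the next do not depend on $\tau$. We follow the second-moment argument of Lyons et al. (2003), which Cai (2026) also applies to forests on transitive graphs.

Fix a closed cube $U\subset\Omega$, and let $\Lambda=(\Delta^{-1})_{UU}$. The variational formula for the Schur complement gives $\Lambda^{-1}\succeq L_U+Q_{UU}$. By (15),
$$
\|\Lambda\|_F^2\lesssim(nh^2)^{-2}\Big(1+\sum_{k\ge1}k^{-4/p}\Big)+\frac1n\lesssim(nh^2)^{-2}, \tag{17}
$$
where we use $p\le3$ and $nh^4=O(1)$.

Run independent walks $X,Y$ from the initial law $\pi$. Let $t_z$ count the visits of $X$ to $z$. Since $q^\top\Delta^{-1}=\mathbf 1^\top$,
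$$
\mathbb Et_z=w_z/q_+,\qquad \mathbb E(t_zt_{z'})\le2w_zw_{z'}(\Delta^{-1})_{zz'}/q_+ .
$$
For $Z=\sum_{z\in U}\sum_{s,s'}w_z^{-2}1(X_s=Y_{s'}=z)$, it follows that $\mathbb EZ=|U|/q_+^2$ and $\mathbb EZ^2\le4\|\Lambda\|_F^2/q_+^2$.

Condition on both walks up to an intersection $X_s=Y_{s'}=z$, and let $\gamma$ be the loop-erasure of $X_{[0,s]}$. Each of the two continuations visits some earliest node of $\gamma$, in the order of $\gamma$. The continuations are i.i.d., so with probability at least $1/2$ the node for $Y$ comes no later than the node for $X$. In that case, the node for $Y$ survives in the full loop-erasure of $X$.

Let $Z'\le Z$ retain only such intersections. Then $\mathbb EZ'\ge\mathbb EZ/2$, and $Z'>0$ implies that $Y$ hits the loop-erasure of $X$. By Wilson's theorem and (17),
$$
\bar C\gtrsim\pi^\top C\pi\ge\frac{(\mathbb EZ')^2}{\mathbb EZ^2}\ge\frac{|U|^2}{16q_+^2\|\Lambda\|_F^2}\gtrsim\tau^{-2}. \tag{18}
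$$

**4. Bound distant pairs from above.** We use exponential weights, as in Combes and Thomas (1973). Fix disjoint closed cubes $U_1,U_2\subset\Omega$. Fix a compactly supported Lipschitz function $\psi$, with $|\psi|\le1$, that equals $1$ on $U_1$ and $-1$ on $U_2$. Write $\psi_i=\psi(y_i)$.

Let $v_i$ be the probability that $\psi\le0$ at the root of the cluster of $i$. That root is distributed as the last node visited by the walk from $i$ before absorption, so $(\Delta v)_i=q_i1(\psi_i\le0)$. Put $\omega_i=e^{\theta\psi_i}$ with $\theta>0$. We have
$$
(\omega_i^2v_i-\omega_j^2v_j)(v_i-v_j)\ge-v_iv_j(\omega_i-\omega_j)^2\ge-(\omega_i^2v_i^2+\omega_j^2v_j^2)\big[\cosh\{\theta(\psi_i-\psi_j)\}-1\big].
$$
Summing over pairs,
$$
q_+\ge\sum_i\omega_i^2v_i(\Delta v)_i\ge\sum_i\omega_i^2v_i^2(q_i-\zeta_i),\qquad \zeta_i=\sum_jA_{ij}\big[\cosh\{\theta(\psi_i-\psi_j)\}-1\big].
$$
Once $\theta h\le1$, each term of $\zeta_i$ is $O\{\theta^2h^2f_{2h}(y_i-y_j)\}$. So $\zeta_i\lesssim\theta^2nh^2$ by (13). Within distance one of the support of $\psi$, we have $q_i\gtrsim\tau nh^2$. Taking $\theta=c_2\sqrt\tau$ with a small constant $c_2$ gives $\zeta_i\le q_i/2$ there.

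At distance $s\ge1$ from the support, $\zeta_i\le ne^\theta h^{-p}e^{-s^2/(2h^2)}$, while $q_i\gtrsim nh^2s^{-p-1}$ by (A3). Since $h\to0$, we have $\zeta_i\le q_i/2$ for all $i$ once $n$ is large.

It follows that $\sum_{i\in U_1}\pi_iv_i^2\le2e^{-2\theta}$. The same bound holds on $U_2$ for the probability $v'_j$ that $\psi\ge0$ at the root of $j$. Co-assigned nodes share a root, so $C_{ij}\le v_i+v'_j$. The mean of $C$ over $U_1\times U_2$ is therefore $O(e^{-c_2\sqrt\tau})$.

By (18), for a large fixed $\tau$ this mean is at most $\bar C/2$. Hence
$$
V(\lambda)\ge n^{-2}|U_1||U_2|(\bar C/2)^2\gtrsim\tau^{-4},
$$
which proves Theorem 4(b).

**5. Prove Theorem 5.** Implied constants may now depend on $\tau$. Step 1 applies with $U=\Omega$, and gives $w_i\asymp n$. Also $q_i\asymp nh^2$. Since $G^\top q=w$,
$$
q^\top Cq/q^\top\Gamma q\le q_+^2/\|w\|^2\lesssim nh^4 .
$$
To bound $\beta$, we use the method of Nash (1958). Fix $x$, and define
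$$
v_0(z)=nP_{xz}/w_z,\qquad v_s=e^{-s(I-P)}v_0,\qquad F(s)=n^{-1}v_s^\top Wv_s .
$$
Then $F(0)\lesssim1/(nh^p)$ and $F'(s)=-2n^{-1}v_s^\top\Delta v_s$. The vector $v_s$ is nonnegative and $w^\top v_s$ is nonincreasing, so $\|v_s\|_1\lesssim1$. Therefore $\|\mathcal A_\ell v_s\|^2\lesssim\ell^p/n$.

By (14), there is a constant $c_3$ such that $-F'\gtrsim h^2\ell^2(F-c_3\ell^p/n)$ at every level $\ell$. The term $Q$ in $\Delta$ also gives $-F'\gtrsim h^2F$. Choose the largest level with $c_3\ell^p/n\le F/2$. Since $F\lesssim\ell_*^p/n$, this level satisfies $\ell\gtrsim(nF)^{1/p}$. If no such level exists, then $nF\lesssim1$. In either case,
$$
-F'\gtrsim h^2F\{1+(nF)^{2/p}\}.
$$
Integrating and using the bound on $F(0)$ gives, for some $c_4>0$,
$$
F(s)\lesssim(nh^p)^{-1}(1+s)^{-p/2}e^{-c_4h^2s}.
$$
By reversibility, $E_{xz}=(w_z/n)(Gv_0)_z$ and $P_{zx}=(w_x/n)v_0(z)$. Also $E_{xx}=(EP)_{xx}$, because $P_{xx}=0$. The operator $P$ is self-adjoint for the weights $w$, and $G=\int_0^\infty e^{-s(I-P)}ds$. Thus
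$$
E_{xx}\asymp\int_0^\infty F(s/2)\,ds,\qquad (EE^\top)_{xx}\asymp\int_0^\infty sF(s/2)\,ds .
$$
By (6),
$$
\beta\lesssim\frac1{nh^p}\int_0^\infty(1+s)^{1-p/2}e^{-c_4h^2s/2}\,ds .
$$
The integral is $O(h^{p-4})$ for $p\le3$, $O(\log n)$ for $p=4$, and $O(1)$ for $p\ge5$. This proves Theorem 5. $\square$
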